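# The Exact Depth of State Souping for Multi-Hop Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** State souping lets a state space model (SSM) encode chunks of context separately and answer a query from a weighted sum of their states. Recently, Tong et al. (2026) showed that $n$ layers of a linear attention SSM can follow $n$ key-value pointers, under either souped or sequential encoding. They conjectured a depth separation between the two encodings when width and precision are constrained. We determine the depth that souping needs. In their model, $\lceil n/2\rceil+1$ layers suffice. For large vocabularies no shallower model succeeds, at any width and in exact real arithmetic. We also prove the conjectured separation with neither constraint. On their ordered-chain task, two sequential layers suffice for every $n$, while souping needs $\lceil n/3\rceil+1$ layers, a bound attained with four heads. The gap persists for pairs in arbitrary order, where the sequential depth is $\Theta(\log n)$.

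## 1 Introduction

Documents, tool definitions and memory records are often reused across many queries. *State souping* exploits this by encoding each chunk once and starting an SSM from a weighted sum of cached states (Pióro et al., 2024; Jafari et al., 2025). The chunks never see one another during encoding, so all reasoning across them must happen while the query is processed.

Tong et al. (2026) study this cost on $n$-hop induction, where a model follows $n$ pointers stored as key-value pairs. Their Proposition 4 solves the task with $n$ layers. When the pairs form ordered chains and $n$ is a power of two, their Remark 5 gives a sequential model with $\log_2 n+1$ layers. They prove no depth lower bound, and conjecture a separation from souping under constraints on width and precision.

In this work, we find the optimal depths. Our main contributions are:

- a construction with $\lceil n/2\rceil+1$ layers, in the same single-head model and under the same hypotheses as the $n$-layer construction;
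- an exactly matching lower bound for souping, valid for any width, any real parameters and any fixed number of heads once the vocabulary is large;
- a proof of the conjectured separation, for both ordered and unordered inputs;
- bounds for smaller vocabularies, showing that souping needs linear depth precisely when the vocabulary is exponential in $n$.

| Task | Encoding | Upper bound of Tong et al. | Optimal depth, large vocabulary |
|---|---|---|---|
| General | Souping | $n$ | $\lceil n/2\rceil+1$ |
| General | Sequential | $n$ | $\Theta(\log n)$ |
| Ordered chains | Souping | $n$ | $\lceil n/3\rceil+1$, with at least four heads |
| Ordered chains | Sequential | $\log_2 n+1$ | $2$ |

## 2 Related work

Souping was introduced by Pióro et al. (2024) and developed by Jafari et al. (2025) and Liu et al. (2025). Our tasks and model come from Tong et al. (2026), the closest earlier work.

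Multi-hop induction was studied by Sanford et al. (2024), who solve it in logarithmic Transformer depth by pointer doubling. Lower bounds for composition usually rely on communication complexity (Chen et al., 2025). For SSMs, Zubić et al. (2026) show that $L$ layers of dimension $d$ and precision $p$ need $d^2p=\Omega(N/L^3)$ to compose $L+3$ functions on $N$ points. Such bounds do not constrain our setting, where a single state can hold the entire input.

Bounds that survive infinite precision often use VC dimension (Kozachinskiy, 2024). Kozachinskiy et al. (2026) obtain them for multi-layer SSMs of subpolynomial size. Rajaraman et al. (2026) remove the restriction on width for one softmax layer, using polynomial degree and the sign-pattern bound of Warren (1968). We also count sign patterns, but across many layers. Degree can triple at each layer, so degree alone would give only a logarithmic bound.

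Several of our ingredients are borrowed. The hard inputs are forms of tree pointer jumping (Viola and Wigderson, 2009), and counting the functions obtained by fixing a table goes back to Nechiporuk (1966). The counting step is a quantitative relative of the composition lemma of Chernikov and Hempel (2024). The constructions use meeting in the middle, baby-step giant-step, and limits of the kind used for approximate bilinear algorithms (Bini, 1980). Newton's iteration was implemented with attention by Giannou et al. (2024); we run it on all prefixes at once.

## 3 Theory: the depth of composition

We first fix the task and model, and then state each result with its main idea. Appendix A contains the constructions and Appendix B the lower bounds.

### 3.1 Task

There are $N$ key tokens $k_a$ and $N$ value tokens $v_a$, indexed by $a\in[N]$. A context lists the pairs $(k_a,v_{f(a)})$ of a partial function $f:[N]\to[N]$, once each and in any order. A query token $k_q$ follows. In *$n$-hop induction*, $f^n(q)$ is defined and the model must output it. We assume $n\ge2$ throughout.

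In the *ordered task*, $f$ consists of node-disjoint chains $a_0\to\dots\to a_n$. The chains are listed one after another, each from start to end, and $q$ is the start of a chain.

### 3.2 Model

The tokens $z_1,\dots,z_T$ have orthonormal embeddings $\mathbf e(z_t)\in\mathbb R^d$, where $d\ge 2N$ is the width. The residual after layer $\ell$ is $\mathbf r_t^{(\ell)}=[\mathbf e(z_t);\mathbf u_t^{(\ell)}]$, with $\mathbf u_t^{(0)}=\mathbf 0\in\mathbb R^d$.

A head in layer $\ell$ forms key, value and query projections $\kappa_t,\nu_t,\chi_t\in\mathbb R^d$. Each is a linear function of $[\mathbf r_{t-1}^{(\ell-1)};\mathbf r_t^{(\ell-1)}]$. With decay $\alpha\in(0,1]$, the layer computes

$$
H_t=\alpha H_{t-1}+\kappa_t\nu_t^\top,\qquad 
\mathbf u_t^{(\ell)}=\mathbf u_t^{(\ell-1)}+\sum_{\text{heads}}H_t^\top\chi_t .
\tag{1}
$$

There are $D$ layers with $h$ heads each, and the logits are $U\mathbf u_T^{(D)}\in\mathbb R^N$. The case $h=1$ is the model of Tong et al. Arithmetic is exact. A model *solves* a task if the correct logit is strictly largest on every input.

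Sequential encoding runs (1) over the whole input from a zero state. Souping runs it on each chunk $c_i$ separately, obtaining final states $H_i$, and then processes the query token from $\sum_i w_iH_i$. The weights are shared by all layers and heads. The previous residual is zero at the start of every run.

Our lower bounds concern *pair souping*. Here each chunk is one pair, and

$$
w_i=\omega(c_i,q)/Z,\qquad Z=\sum_j\omega(c_j,q)\quad\text{or}\quad Z=1,
\tag{2}
$$

for an arbitrary positive function $\omega$. This includes mean, softmax and sigmoid weights with any scoring network. Some restriction of this kind is needed, since an unrestricted weighting rule could solve the task itself and select the last pair on the path.

### 3.3 Multi-hop induction

We begin by halving the depth of the known construction.

**Proposition 1.** *Suppose that no chunk boundary splits a pair. Fix $\alpha$ and any rule that assigns nonnegative soup weights, positive on the chunks containing the queried path. A single-head souping model of width $3N$ solves $n$-hop induction with $\lceil n/2\rceil+1$ layers. The same holds for sequential encoding.*

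See Appendix A.2 for the proof. The query token walks forward from $q$ for $\lceil n/2\rceil$ steps. In the same layers, it builds a table whose entry at $a$ encodes $f^{\lfloor n/2\rfloor}(a)$ as one number. A token reads the state after its own write, so the last layer can take the inner product of these two vectors and decode it.

Doing both computations with one head leads us to use very large parameters, which depend on the range of the weights. A few more heads avoid this.

**Remark 2.** *With three heads and width $O(nN)$, the same depth is attained with integer parameters of magnitude at most $N^2$, independent of the soup weights.*

No further layer can be saved.

**Proposition 3.** *Let $N\ge(h+2)^{5n^2}$. Every $h$-head pair souping model that solves $n$-hop induction has at least $\lceil n/2\rceil+1$ layers, regardless of its width.*

See Appendix B.2 for the proof. At the query token, a layer is linear in the residual except for one scalar per head. This lets us express a comparison of two logits through a bounded number of polynomials in the input, each of degree at most $\max(D,2D-2)$. If that degree is below $n$, every monomial misses a hop. There are then too few such expressions to represent all lookup tables addressed by $n$ hops.

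The proof allows the cached states to be arbitrary functions of their chunks. It also extends to sparse souping and, with a non-explicit threshold on $N$, to scalar gates and normalization (Appendix B.5).

### 3.4 Sequential encoding is shallower than souping

We next turn to the ordered task, for which the separation was conjectured.

**Proposition 4.** *On the ordered task:*

1. *A single-head sequential model of width $2N$ succeeds with two layers, for every $n$. One layer is insufficient when $N\ge4(n+1)$.*
2. *If $N\ge(h+2)^{5n^2}$, every $h$-head pair souping model needs at least $\lceil n/3\rceil+1$ layers, regardless of its width.*
3. *Under the hypotheses of Proposition 1, a souping model with four heads and width $4N$ succeeds with $\lceil n/3\rceil+1$ layers.*

See Appendices A.3, B.3 and B.4. The sequential model follows no pointers: it returns the first value after $k_q$ whose index never occurs as a key. Souping gains over Proposition 1 because $f$ is injective. Each candidate answer therefore has a unique history, which can be traced for the final third of the path.

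Favorable ordering is not needed for a separation.

**Proposition 5.** *A single-head sequential model of width $O(N+n^3)$ solves $n$-hop induction with $O(\log n)$ layers, for arbitrary $f$ and arbitrary pair order. If $N\ge2n+2$, every sequential model needs at least $\log_3 n$ layers.*

See Appendices A.4 and B.4. Pointer doubling does not apply directly, since the path can move both forward and backward in the context. Instead, the state at each position holds an approximate resolvent of the graph seen so far.

### 3.5 Linear depth requires a large vocabulary

Propositions 3 and 4 take $N$ large relative to $n$. Some such assumption is necessary.

**Proposition 6.** *For $N\ge2$, under the hypotheses of Proposition 1, a single-head souping model of width $O(N)$ solves $n$-hop induction with $O(\sqrt{n\log N})$ layers. Conversely, every $h$-head pair souping model that solves even the ordered task has*

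$$
D\ \ge\ \frac{\min\{\lceil n/2\rceil,\ \lfloor\log_2 (N/(n+1))\rfloor\}}{15\log_2(h+2)}.
$$

See Appendices A.5 and B.3. For fixed $h$, souping therefore needs depth $\Theta(n)$ exactly when $\log N=\Omega(n)$. On the ordered task, the gap from two sequential layers is already unbounded at $N=n^2$.

## 4 Discussion

In this model, independent encoding has a cost in depth that neither width nor precision can offset. For large vocabularies, each additional souping layer gains two hops in general and at most three on disjoint chains. Sequential encoding does exponentially better, because context tokens can combine information from different pairs.

These results concern expressivity in exact arithmetic, and several constructions are numerically delicate. The lower bounds do not cover wide feed-forward blocks or generated thinking tokens. It remains open whether the exact depths already hold at $N=2^{O(n)}$, and which bound in Proposition 6 is closer to the truth. On the ordered task with at most three heads, we place the souping depth only between $\lceil n/3\rceil+1$ and $\lceil n/2\rceil+1$.

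## References

- D. Bini (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17.
- L. Chen, B. Peng, H. Wu (2025). Theoretical limitations of multi-layer Transformer. *FOCS*.
- A. Chernikov, N. Hempel (2024). On n-dependent groups and fields III. arXiv:2412.19921.
- A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee (2024). How well can Transformers emulate in-context Newton's method? arXiv:2403.03183.
- Y. Jafari et al. (2025). The surprising soupability of documents in state space models. Preprint.
- A. Kozachinskiy (2024). Lower bounds on transformers with infinite precision. arXiv:2412.20195.
- A. Kozachinskiy, V. Opazo, F. Urrutia (2026). Indexing: the beginning and the end. arXiv:2607.22361.
- T. Y. Liu et al. (2025). PICASO: Permutation-invariant context composition with state space models. *ICLR*.
- E. I. Nechiporuk (1966). On a Boolean function. *Doklady Akademii Nauk SSSR* 169.
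- M. Pióro et al. (2024). State soup: In-context skill learning, retrieval and mixing. Preprint.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- C. Sanford, D. Hsu, M. Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.
- W. L. Tong, A. Lotfi, E. Abbe, J. Susskind, C. Pehlevan, E. Malach (2026). Weighted state souping for efficient long-context retrieval. arXiv:2610.25621.
- E. Viola, A. Wigderson (2009). One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica* 29.
- H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9.
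- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza (2026). On the expressive power and limitations of multi-layer SSMs. *TMLR*; arXiv:2604.14501.

## A Constructions

### A.1 Registers and elementary steps

For fixed $N$ there are finitely many inputs, so a model that solves a task still does so after a small perturbation. This lets us overwrite working coordinates.

**Lemma 7.** *Suppose a task is solved when the term $\mathbf u_t^{(\ell-1)}$ in (1) is replaced by $P_\ell\mathbf u_t^{(\ell-1)}$, for some matrices $P_\ell$. Then it is solved by a model of the form (1) with the same depth, width, number of heads and soup weights.*

*Proof.* Perturb each $P_\ell$ to be invertible. Put $Q_\ell=P_\ell\cdots P_1$ and $Q_0=I$. We store $Q_\ell^{-1}\mathbf u_t^{(\ell)}$ in place of $\mathbf u_t^{(\ell)}$. To do so, apply $Q_{\ell-1}$ to the stored vectors inside the projections of layer $\ell$, multiply its value projections by $Q_\ell^{-1}$, and replace $U$ by $UQ_D$. Every state is multiplied on the right by $Q_\ell^{-\top}$, which commutes with souping. The update now has the form (1), and the logits are unchanged. ∎

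We use Lemma 7 freely, and pad projections with zeros. A *register* is a linear function of a token's residual. It is *private* if it vanishes at all context tokens.

Write $\mathbf e_a$ for the standard basis of $\mathbb R^N$. Let $\mathbf p_t=\mathbf e_a$ if $z_t=k_a$, and $\bar{\mathbf p}_t=\mathbf e_a$ if $z_t=v_a$; both are zero otherwise. These are registers. Any constant vector is available at key tokens as a multiple of $\mathbf 1^\top\mathbf p_t$.

Let $A_t$ be the state at token $t$ of a head with $\kappa_t=\mathbf p_{t-1}$ and $\nu_t=\bar{\mathbf p}_t$. Then

$$
A_t=\sum_a\gamma_{a,t}\,\mathbf e_a\mathbf e_{f(a)}^\top,\qquad \gamma_{a,t}\ge0,
$$

where the sum runs over the completed pairs visible at $t$. At the query token we drop the index $t$. There, $\gamma_a>0$ along the queried path.

One head can perform any of the following steps on registers $\mathbf x,\mathbf g,\mathbf b$.

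| Step | $(\kappa_t,\nu_t,\chi_t)$ | Output |
|---|---|---|
| Forward | $(\mathbf p_{t-1},\bar{\mathbf p}_t,\mathbf x_t)$ | $A_t^\top\mathbf x_t$ |
| Backward | $(\bar{\mathbf p}_t,\mathbf p_{t-1},\mathbf g_t)$ | $A_t\mathbf g_t$ |
| Product, with $\mathbf x$ private | $(\mathbf x_t,\mathbf b_t,\mathbf g_t)$ | $(\mathbf x_t\cdot\mathbf g_t)\,\mathbf b_t$ |

In a product step the context writes nothing, so the output is private. A forward step preserves privacy. The register $A_t^\top\mathbf p_t$ is also private, because a context key precedes the completion of its own pair.

We also need to decode an index from a number with an unknown positive scale. By finiteness, there is $\varepsilon\in(0,1)$ such that every product of at most $n$ coefficients $\gamma_a$ is at most $1/\varepsilon$, and is at least $\varepsilon$ when all factors lie on the queried path. Set

$$
\Lambda=3\varepsilon^{-4},\qquad \beta_a=\Lambda^a,\qquad \theta_a=\tfrac{\varepsilon}{2}\Lambda^{2a}.
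$$

For $y\in[N]$ and $\Gamma\in[\varepsilon,1/\varepsilon]$, put $\phi_a=\Gamma\Lambda^y\beta_a-\theta_a$. Then $\phi_y\ge\frac\varepsilon2\Lambda^{2y}$. Also $\phi_a<0$ for $a>y$, and $\phi_a\le\Lambda^{2y-1}/\varepsilon$ for $a<y$. Hence

$$
\phi_y>0,\qquad \phi_a<\varepsilon^2\phi_y\quad(a\ne y).
\tag{3}
$$

### A.2 Meeting in the middle

*Proof of Proposition 1.* Put $i=\lceil n/2\rceil$ and $j=\lfloor n/2\rfloor$. Start with $\mathbf x_t=\mathbf p_t$ and $\mathbf g_t=(\mathbf 1^\top\mathbf p_t)\beta$. Suppose for now that one layer can perform the *double step*

$$
(\mathbf x_t,\mathbf g_t)\longmapsto(A_t^\top\mathbf x_t,\ A_t\mathbf g_t).
\tag{4}
$$

Apply it $j$ times. If $n$ is odd, apply one more forward step to $\mathbf x$. Now $\mathbf x$ is private, and at the query token

$$
\mathbf x=\Gamma_1\mathbf e_{f^i(q)},\qquad \mathbf x\cdot\mathbf g=\Gamma_1\Gamma_2\Lambda^{y},\qquad y=f^n(q).
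$$

Here $\Gamma_1,\Gamma_2$ are the products of the coefficients on the two parts of the path. One product layer then gives the logits

$$
(\mathbf x\cdot\mathbf g)\beta-(\mathbf 1^\top\mathbf x)\theta=\Gamma_1\phi,
$$

where $\phi$ is taken with $\Gamma=\Gamma_2$ and the linear term is supplied by Lemma 7. By (3), the unique maximum is at $y$. We have used $i+1$ layers.

It remains to approximate (4) with one head. Let $\hat{\mathbf x}_t=\mathbf 0$ in the first layer and $\hat{\mathbf x}_t=\mathbf x_t$ in later layers. If the earlier double steps are exact, then $\hat{\mathbf x}$ is private, and $\mathbf x,\mathbf g$ vanish at value tokens. For $\delta>0$, use three blocks of size $N$:

$$
\begin{aligned}
\kappa_t&=(\mathbf p_{t-1}+\mathbf p_t,\ \ \delta\bar{\mathbf p}_t,\ \ \hat{\mathbf x}_t),\\
\nu_t&=(\bar{\mathbf p}_t,\ \ \delta^{-1}(\mathbf p_{t-1}-\alpha^{-1}\mathbf p_t),\ \ \mathbf 0),\\
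\chi_t&=(\mathbf x_t,\ \ \mathbf g_t,\ \ -\mathbf p_t).
\end{aligned}
$$

Value tokens have $\chi_t=\mathbf 0$, so their output is zero, as (4) requires.

Consider a key token $t$ with registers $\mathbf x,\mathbf g$, and a visible pair $(k_a,v_b)$ with coefficient $\gamma=\gamma_{a,t}$. The write at $k_a$ occurs one step before the write at $v_b$, so its coefficient is $\alpha\gamma$. In the first two blocks, these two writes contribute

$$
\gamma(x_a+\delta g_b)(\mathbf e_b,\ \delta^{-1}\mathbf e_a)-\gamma x_a(\mathbf 0,\ \delta^{-1}\mathbf e_a)
=\gamma\big((x_a+\delta g_b)\mathbf e_b,\ g_b\mathbf e_a\big).
$$

The sum over pairs is $(A_t^\top\mathbf x+O(\delta),\ A_t\mathbf g)$.

The token also reads its own write. Since $\mathbf p_{t-1}=\bar{\mathbf p}_t=\mathbf 0$, we have $\kappa_t\cdot\chi_t=\mathbf p_t\cdot(\mathbf x_t-\hat{\mathbf x}_t)$. This is zero after the first layer. In the first layer it equals one, and adds $-(\alpha\delta)^{-1}\mathbf p_t$ to the second block. There we define the new register $\mathbf g_t$ as that block plus $(\alpha\delta)^{-1}\mathbf p_t$.

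Thus, on exact inputs, the new registers converge to (4) as $\delta\to0$. Replace the double steps one at a time, from the last to the first. At each replacement the earlier steps are still exact, and the later layers are a fixed continuous function of the new registers. A sufficiently small $\delta$ therefore preserves correctness on all inputs. ∎

*Proof of Remark 2.* Use one-hot embeddings and write every output to fresh coordinates, so that Lemma 7 is not needed. In $i$ layers, three heads compute $\mathbf x=(A^\top)^i\mathbf e_q$, $\mathbf g^0=A^j\mathbf 1$ and $\mathbf g^1=A^j(1,\dots,N)^\top$. Two products in the last layer give the logits

$$
2a\,(\mathbf x\cdot\mathbf g^1)-a^2(\mathbf x\cdot\mathbf g^0)=\Gamma_1\Gamma_2\big(y^2-(a-y)^2\big),\qquad a\in[N].
$$

The unique maximum is at $a=y$. ∎

### A.3 Ordered-chain constructions

*Proof of the upper bound in Proposition 4(1).* Set $\alpha=1$ and use two working blocks of size $N$. In the first layer take $\kappa_t=\chi_t=\mathbf 1^\top(\mathbf p_t+\bar{\mathbf p}_t)=1$ and $\nu_t=(\mathbf p_t,\mathbf 0)$. The first block becomes $\mathbf c_t=\sum_{s\le t}\mathbf p_s$. In the second layer take

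$$
\kappa_t=\mathbf c_t,\qquad \nu_t=(\mathbf 0,\bar{\mathbf p}_t),\qquad \chi_t=N\mathbf p_t-(\mathbf 1^\top\mathbf p_t)\mathbf 1.
$$

Suppose there are $K<N$ pairs, the $j$th value is $v_{b_j}$, and $k_q$ is the key of pair $j_0$. Reading out the second block minus $N$ times the first gives

$$
\sum_{j=1}^K\big(N\,\mathbb 1[j\ge j_0]-j\big)\mathbf e_{b_j}-N\mathbf c_T.
$$

The $b_j$ are distinct. Every index that occurs as a key has a negative logit, as does every endpoint listed before $j_0$. Absent indices have logit zero. An endpoint $b_j$ with $j\ge j_0$ has logit $N-j>0$. The first such endpoint wins, and it is the end of the queried chain. ∎

*Proof of Proposition 4(3).* Write $n=i+j+r$ with $i\ge1$ and $0\le i,j,r\le\lceil n/3\rceil$. Four heads compute in parallel

$$
\mathbf x=(A^\top)^i\mathbf e_q,\qquad \mathbf g=A^j\beta,\qquad \beta'=(A^\top)^r\beta,\qquad \theta'=(A^\top)^r\theta.
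$$

In one more layer, two products give the logits $(\mathbf x\cdot\mathbf g)\beta'-(\mathbf x\cdot\mathbf 1)\theta'$.

Put $y=f^{i+j}(q)$, and define $\Gamma_1,\Gamma_2,\phi$ as in Appendix A.2. Since $f$ is injective, each $a$ has at most one $b$ with $f^r(b)=a$. If there is none, the logit of $a$ is zero. Otherwise it equals $\Gamma_1\Gamma'_a\phi_b$, where $0\le\Gamma_a'\le1/\varepsilon$. Only the answer $a=f^n(q)$ has $b=y$, and for it $\Gamma'_a\ge\varepsilon$. By (3), its logit is strictly largest. ∎

### A.4 Sequential encoding in arbitrary order

*Proof of the upper bound in Proposition 5.* Set $\alpha=1$. The parameters will be rational functions of a variable $\zeta$, and $O(\zeta^s)$ refers to expansions at zero. Since there are finitely many inputs, it suffices to prove correctness on each input for all small $\zeta>0$.

**Prefix resolvents.** Put $R_t=(I-\zeta A_t)^{-1}$, $\mathbf l_t=R_t\mathbf p_t$ and $\mathbf m_t=R_t^\top\bar{\mathbf p}_t$. We have $A_t-A_{t-1}=\mathbf p_{t-1}\bar{\mathbf p}_t^\top$ and $R_t-R_{t-1}=\zeta R_{t-1}(A_t-A_{t-1})R_t$. Therefore

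$$
R_t=I+\zeta\sum_{t'\le t}\mathbf l_{t'-1}\mathbf m_{t'}^\top .
\tag{5}
$$

Suppose every token holds $\mathbf l_t$ and $\mathbf m_t$ up to $O(\zeta^s)$. For $s=1$, the registers $\mathbf p_t$ and $\bar{\mathbf p}_t$ suffice. Substituting these approximations in (5) defines $\tilde R_t=R_t+O(\zeta^s)$. The sum in (5) is the state of a single head. One layer can thus apply $\tilde R_t$ to a register at every token, or apply $\tilde R_t^\top$ by exchanging key and value.

Newton's update $\hat R_t=2\tilde R_t-\tilde R_t(I-\zeta A_t)\tilde R_t$ satisfies

$$
R_t-\hat R_t=(R_t-\tilde R_t)(I-\zeta A_t)(R_t-\tilde R_t)=O(\zeta^{2s}).
$$

Computing $\hat R_t\mathbf p_t$ and $\hat R_t^\top\bar{\mathbf p}_t$ takes six layers and doubles $s$. Let $E=8n^3+1$. After $O(\log n)$ layers we have $s>2nE+8n^3$.

**Readout.** The register $\mathbf 1^\top A_t^\top\mathbf p_t$ is private and equals one at the query token. A product step therefore gives a private copy of $\mathbf e_q$. Write $a_i=f^i(q)$ whenever this is defined. Two more layers give, up to $O(\zeta^s)$, the private registers

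$$
\mathbf v=R^\top\mathbf e_q=\sum_i\zeta^i\mathbf e_{a_i},\qquad 
\mathbf v'=R^\top\mathbf v=\sum_i(i+1)\zeta^i\mathbf e_{a_i}.
$$

Let $i^*\le n$ be the first time the walk visits $a_n$. Given a register $\sigma=i^*+O(\zeta)$, one product step outputs $\mathbf v'-(\sigma+\frac12)\mathbf v$. A node first visited at time $i\le i^*$ has logit $(i-i^*+\frac12)\zeta^i+O(\zeta^{i+1})$. Every other node has logit $O(\zeta^{i^*+1})$. Hence $a_n$ wins for small $\zeta$.

**Computing $\sigma$.** Put $\rho=\frac12\big((1-\zeta^2)\|\mathbf v\|^2-1\big)$. If the walk enters a cycle of length $\lambda$ after $\mu$ steps, summing geometric series gives

$$
\rho=\rho_{(\mu,\lambda)}:=\frac{\zeta^{2\mu+\lambda}}{1-\zeta^\lambda}.
$$

If it stops after $L\ge n+1$ nodes, then $\rho=-\zeta^{2L}/2$.

Let $\mathcal S$ be the set of shapes $\psi=(\mu,\lambda)$ with $2\mu+\lambda\le2n$. There are at most $2n^2$ of them, and each determines a value $i_\psi$ of $i^*$. For distinct shapes in $\mathcal S$, the difference $\rho_\psi-\rho_{\psi'}$ vanishes to order at most $4n$, as one sees from the two lowest terms. If the walk has no shape in $\mathcal S$, then $i^*=n$ and $\rho=O(\zeta^{2n+1})$. Define

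$$
P(\xi)=n+\sum_{\psi\in\mathcal S}(i_\psi-n)\Big(\frac{\xi}{\rho_\psi}\Big)^{E}\prod_{\psi'\in\mathcal S\setminus\{\psi\}}\frac{\xi-\rho_{\psi'}}{\rho_\psi-\rho_{\psi'}} .
$$

For a shape in $\mathcal S$, we have $P(\rho)=i^*$. Otherwise each factor $(\rho/\rho_\psi)^E$ is $O(\zeta^E)$ and each product is $O(\zeta^{-8n^3})$, so $P(\rho)=n+O(\zeta)$. The coefficients of $P$ have poles of order at most $2nE+8n^3<s$. An error of $O(\zeta^s)$ in $\rho$ thus changes $P(\rho)$ by $O(\zeta)$, and we may take $\sigma=P(\rho)$.

Finally, one product step computes $\rho$. Given $(1,\rho,\dots,\rho^{k-1})$, one product step multiplies it by $\rho\cdot\rho^{k-1}$ and so doubles the list. Since $\deg P=O(n^3)$, evaluating $P$ takes $O(\log n)$ layers and $O(n^3)$ coordinates. ∎

### A.5 Small vocabularies

*Proof of the upper bound in Proposition 6.* Let $s=\lceil\sqrt{n\log_2N}\rceil$. Take between one and $s$ forward steps from $\mathbf p_t$, leaving a multiple of $s$ hops. The resulting register $\mathbf x$ is private. In $2s$ further layers, compute $\mathbf g^0=A^s\mathbf 1$ and $\mathbf g^1=A^s(1,\dots,N)^\top$.

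Suppose $\mathbf x$ is a positive multiple of $\mathbf e_a$, with at least $s$ hops remaining, and let $b=f^s(a)$. Two product steps give $\sigma_0=\mathbf x\cdot\mathbf g^0>0$ and $\sigma_1=\mathbf x\cdot\mathbf g^1=\sigma_0b$.

Given $\mathbf w=c(1,b,\dots,b^{k-1})$ with $c>0$, two product steps compute

$$
\big((\sigma_0w_1)\mathbf w,\ (\sigma_1w_k)\mathbf w\big)=\sigma_0c^2\,(1,b,\dots,b^{2k-1}).
$$

Starting from $\mathbf w=(\sigma_0,\sigma_1)$, we obtain a positive multiple of $(1,b,\dots,b^{N-1})$ in $O(\log N)$ layers. The inverse Vandermonde matrix maps it to a positive multiple of $\mathbf e_b$, which becomes the new $\mathbf x$.

After at most $n/s$ repetitions, we read out $\mathbf x$. The depth is $O(s+(n/s)\log N)=O(\sqrt{n\log N})$. ∎

## B Lower bounds

### B.1 Expansion and counting

Fix a pair souping model and a query $q$. Let $X\in\{0,1\}^{N\times N}$ indicate which pairs occur. Put $J=(h+2)^D$ and $\Delta_\ell=(3^\ell-1)/2$. The normalizer $Z$ in (2) is positive and affine in $X$.

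**Lemma 8.** *The logit vector has the form $\sum_\pi c_\pi F_\pi(X)$, with $J$ terms, where:*

1. *Each $F_\pi$ is a vector of polynomials in $X$. For one index $\pi^*$, the degree is at most $D$ and $c_{\pi^*}=Z^{-D}$. For all other indices, the degree is at most $D-1$.*
2. *Each scalar $c_\pi$ is a polynomial of degree at most $\Delta_D$ in $Z^{-1}$ and a common list $G$ of at most $J^2/7$ quantities. This polynomial depends only on $\pi$, $h$ and $D$.*
3. *Each member of $G$ is a polynomial in $X$ of degree at most $2D-2$.*

*Proof.* Each souped state is $\tilde H(X)/Z$, with $\tilde H$ linear. At the query token, a head outputs $\alpha Z^{-1}\tilde H(X)^\top\chi+(\kappa\cdot\chi)\nu$. The previous residual is zero, so $\kappa,\nu,\chi$ are linear in $\mathbf r^{(\ell-1)}$. Hence

$$
\mathbf r^{(\ell)}=\Big(I+Z^{-1}L_\ell(X)+\sum_{\eta=1}^h s_{\ell\eta}B_{\ell\eta}\Big)\mathbf r^{(\ell-1)},\qquad 
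s_{\ell\eta}=(\mathbf r^{(\ell-1)})^\top Q_{\ell\eta}\,\mathbf r^{(\ell-1)},
$$

where $L_\ell$ is linear in $X$ and $B_{\ell\eta},Q_{\ell\eta}$ are constant matrices.

Expand by choosing one of the $h+2$ summands in each layer. This gives $\mathbf r^{(\ell)}=\sum_\pi c_\pi\mathbf r_\pi(X)$ over $(h+2)^\ell$ words $\pi$, where $c_\pi$ is the product of the chosen scalars $Z^{-1}$ and $s_{\ell'\eta}$. The degree of $\mathbf r_\pi$ is at most the number of times a matrix $L_{\ell'}$ is chosen. Applying the readout proves (1), with $\pi^*$ the word that always makes this choice.

Next,

$$
s_{\ell\eta}=\sum_{\pi,\pi'}c_\pi c_{\pi'}\,\big(\mathbf r_\pi^\top Q_{\ell\eta}\mathbf r_{\pi'}\big),
$$

where the words have length $\ell-1$. Let $G$ list all the quantities in parentheses. They have degree at most $2D-2$, and their number is

$$
h\sum_{\ell=1}^D(h+2)^{2\ell-2}\le\frac{hJ^2}{(h+1)(h+3)}\le \frac{J^2}{7}.
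$$

By induction, the coefficient of a word of length $\ell$ has degree at most $3\Delta_{\ell-1}+1=\Delta_\ell$ in $(Z^{-1},G)$. ∎

Multiplying by $Z^{\Delta_D}$ gives the following consequence.

> $(\star)$ The difference between logits $a$ and $a'$ has the sign of a fixed polynomial, of degree at most $3^D$, in $Z$, the list $G$, and the differences $F_{\pi,a}-F_{\pi,a'}$. There are at most $1+J^2/7+J\le J^2$ arguments.

We now use the theorem of Warren (1968): if $k\ge v$, then $k$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(4e\Delta k/v)^v$ sign vectors in $\{\pm1\}^k$.

**Lemma 9.** *Let $V\neq0$ be a vector space of real functions on a finite set $\Omega$. Let $\Psi$ be a polynomial in $p$ variables of degree at most $\Delta$, where $\Delta\ge3$. Suppose every function $\Omega\to\{\pm1\}$ equals $\operatorname{sign}\Psi(\varphi_1,\dots,\varphi_p)$ for some $\varphi_i\in V$. Then $|\Omega|<\Delta^2p\dim V$.*

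*Proof.* Take as variables the $v=p\dim V$ coordinates of the $\varphi_i$ in a basis of $V$. Each point of $\Omega$ gives one polynomial in these variables. Suppose $\rho=|\Omega|/v\ge\Delta^2\ge9$. Warren's theorem gives $2^\rho\le4e\Delta\rho\le4e\rho^{3/2}$, which is false for $\rho\ge9$. ∎

Below, $\Omega=\mathbb Z_M^m$, and $V_k$ is the span of the functions that depend on at most $k$ coordinates. In particular, $\dim V_{m-1}\le mM^{m-1}$.

For Propositions 3 and 4 we take $M=(h+2)^{5n}$, so that $N\ge M^n$. If $D\le\lceil n/2\rceil$, then $4D\le3n$, and hence

$$
8nJ^4\le M .
\tag{6}
$$

### B.2 General contexts

*Proof of Proposition 3.* Suppose $D\le\lceil n/2\rceil$. Then $\max(D,2D-2)\le n-1$.

Use as nodes all words over $\mathbb Z_M$ of length less than $n$, together with two leaves $a_0,a_1$. There are at most $2M^{n-1}+2\le N$ nodes. For an address $x\in\mathbb Z_M^n$ and a table $y:\mathbb Z_M^n\to\{0,1\}$, define

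$$
f_{x,y}(w)=\begin{cases}wx_{|w|+1},&|w|\le n-2,\\ a_{y(wx_n)},&|w|=n-1.\end{cases}
$$

Let $q$ be the empty word. The answer is $a_{y(x)}$.

Fix $y$. Each entry of $X$ depends on at most one coordinate of $x$. A polynomial in $X$ of degree at most $n-1$ therefore lies in $V_{n-1}$ as a function of $x$. By Lemma 8, this covers every argument in $(\star)$ for the logits $a_0,a_1$.

The difference of these logits has sign $(-1)^{y(x)}$, and $y$ is arbitrary. Lemma 9 gives

$$
M^n<9^DJ^2\,nM^{n-1}\le nJ^4M^{n-1},
$$

contradicting (6). ∎

**Sparse souping.** Suppose only the $N_{top}$ highest-scoring pairs are retained, with ties broken by a fixed order on pairs. If $N_{top}\ge2M^{n-1}$, nothing is dropped from the inputs above, and the proof applies.

Otherwise, sparse souping fails at every depth. Choose distinct nodes $q=b_0,\dots,b_{n-2}$, two leaves $a_0,a_1$, and $N_{top}+1$ further nodes $u$. Let $c_u$ be the higher-ranked of the pairs $u\to a_0$ and $u\to a_1$, and let $u^*$ have the lowest-ranked $c_u$. Form a context from the path $b_0\to\dots\to b_{n-2}\to u^*$, the pairs $c_u$ for $u\ne u^*$, and either $u^*\to a_0$ or $u^*\to a_1$. The last pair is dropped in both cases. The soups agree, but the answers differ.

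### B.3 Ordered chains

We now need inputs made of disjoint chains. Fix $m\ge2$ and $S\subseteq[m-1]$ with $m+|S|\le n$. The nodes are triples

$$
(w,b,i)\in\mathbb Z_M^{m-1}\times\mathbb Z_2\times\{0,\dots,n\}.
$$

An input is specified by $x\in\mathbb Z_M^m$, a table $y:\mathbb Z_M^m\to\mathbb Z_2$, and a bit $\tau$. Step $i$ maps level $i-1$ to level $i$ as follows.

- Step $i<m$ adds $x_i$ to $w_i$. Step 1 also adds $\tau$ to $b$.
- Step $m$ adds $y(w,x_m)$ to $b$.
- The next $|S|$ steps subtract $x_j$ from $w_j$, one for each $j\in S$.
- Any remaining steps leave $(w,b)$ unchanged.

Every step is a bijection, so these are node-disjoint chains of length $n$. We list them as the ordered task requires; the order does not affect the soup.

Take $q=(0,0,0)$. The answer is $a_{y(x)+\tau}(x)$, where $a_b(x)=(w',b,n)$ and $w'$ is $(x_1,\dots,x_{m-1})$ with the coordinates in $S$ set to zero. We use two facts.

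- The candidates $a_0(x),a_1(x)$ do not depend on $\tau$ or on the coordinates in $I=S\cup\{m\}$.
- For fixed $y$ and $\tau$, each entry of $X$ depends on at most one coordinate of $x$. Only the entries of step 1 depend on $\tau$, and their coordinate is $x_1$.

*Proof of Proposition 4(2).* Suppose $D\le\lceil n/3\rceil$, that is, $n\ge3D-2$. Take $m=\max(2D-1,2)$ and $S=\{2,\dots,D\}$, which is empty if $D=1$. Then $m+|S|\le n$, $|I|=D$ and $1\notin I$. There are $2(n+1)M^{m-1}\le N$ nodes.

Fix $y$. Let $Y_\tau(x)$ be the logit of $a_0(x)$ minus the logit of $a_1(x)$, and let $Z_\tau(x)$ be the normalizer. Since $Y_\tau$ has sign $(-1)^{y(x)+\tau}$, the quantity

$$
Z_0^DY_0-Z_1^DY_1
\tag{7}
$$

has sign $(-1)^{y(x)}$.

Expand (7) by Lemma 8. Write $\varphi_{\pi,\tau}(x)$ for $F_{\pi,a_0(x)}-F_{\pi,a_1(x)}$ evaluated on the input $(x,y,\tau)$. It is a sum of monomials in $X$ whose coefficients depend only on coordinates outside $I$. Since $c_{\pi^*}=Z^{-D}$, the index $\pi^*$ contributes exactly $\varphi_{\pi^*,0}-\varphi_{\pi^*,1}$ to (7). All of the following functions lie in $V_{m-1}$.

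- The normalizers and the members of $G$, for either $\tau$. Their degree in $X$ is at most $m-1$.
- Each $\varphi_{\pi,\tau}$ with $\pi\ne\pi^*$. Its monomials have degree at most $D-1$, so each misses a coordinate in $I$.
- The difference $\varphi_{\pi^*,0}-\varphi_{\pi^*,1}$. Monomials with no entry from step 1 cancel. Each remaining monomial depends on $x_1$ and at most $D-1$ other coordinates, so it also misses a coordinate in $I$.

Multiply (7) by $(Z_0Z_1)^{\Delta_D}$. The result is a fixed polynomial in at most $2J^2$ of these functions, of degree at most $3^D+D+\Delta_D\le2\cdot3^D$. Lemma 9 gives $M^m<8mJ^4M^{m-1}$, contradicting (6). ∎

*Proof of the lower bound in Proposition 6.* Let $m$ be the minimum in the statement. We may assume $m\ge2$, since $D\ge1$. Use the family above with $M=2$, $S=[m-1]$ and $\tau=0$. It needs $2m-1\le n$ steps and $2^m(n+1)\le N$ nodes.

The two candidates are now fixed nodes, so every argument in $(\star)$ lies in $V_{2D}$. Moreover,

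$$
\dim V_{2D}=\sum_{i\le2D}\binom mi\le4^D\sum_i\binom mi2^{-i}=4^D(3/2)^m.
$$

Lemma 9 gives $(4/3)^m<4^DJ^4\le(h+2)^{6D}$. The claim follows because $6/\log_2(4/3)<15$. ∎

### B.4 Sequential models

*Proof of the lower bound in Proposition 4(1).* Use four chains. Let one bit $\sigma$ exchange the first keys of chains 1 and 3, and another bit $\tau$ exchange their last values. Query a fixed one of the two exchanged keys. Which of the two endpoints is correct is determined by $\sigma\oplus\tau$.

The last two tokens are fixed, so the logits of a one-layer model are sums of terms that each depend on two adjacent tokens. No two adjacent tokens involve both bits. The difference of the two endpoint logits therefore has the form $\varphi(\sigma)+\varphi'(\tau)$. Its alternating sum over the four inputs is zero, so it cannot have sign $(-1)^{\sigma+\tau}$. ∎

*Proof of the lower bound in Proposition 5.* This is the parity argument of Minsky and Papert. For $x\in\{0,1\}^n$, set $f(b,i-1)=(b\oplus x_i,i)$, list the keys in a fixed order, and query $(0,0)$. The embeddings are affine in $x$, and each layer at most triples the degree.

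The difference between the logits of $(0,n)$ and $(1,n)$ has sign $(-1)^{\sum x_i}$. Its correlation with that function is nonzero, so its degree is at least $n$. Hence $3^D\ge n$. ∎

### B.5 Gates and normalization

Fix a finite list of real functions built from arithmetic operations, comparisons, square roots, $\exp$ and $\log$. Allow the query token to be updated by

$$
\mathbf r^{(\ell)}=\sum_{\eta=1}^{h}s_{\ell\eta}\,L_{\ell\eta}(X)\,\mathbf r^{(\ell-1)}.
$$

Here $L_{\ell\eta}$ is affine in $X$, and $s_{\ell\eta}$ is a listed function of $Z$ and of at most $h$ polynomials of degree at most two in $\mathbf r^{(\ell-1)}$. After enlarging $h$, this includes RMS normalization of the layer input and input-dependent scalar decay in each head.

**Remark 10.** *These models also need $\lceil n/2\rceil+1$ layers once $N$ exceeds a threshold that depends only on $n$, $h$ and the list.*

*Proof.* The real exponential field is o-minimal (Wilkie, 1996), and hence NIP. Theorem 3.24 of Chernikov and Hempel (2024) then gives the following statement. Substitute, into any formula of this field, arbitrary functions that each depend on only $n-1$ of $n$ variables. The resulting $n$-ary relation is $(n-1)$-dependent, and in particular omits some finite table as an induced pattern.

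Suppose models with $D\le\lceil n/2\rceil$ exist for arbitrarily large $N$. Expand the residual as in Lemma 8. Each quadratic argument is a fixed polynomial in earlier scalars and boundedly many polynomials in $X$ of degree at most $2D-2$. The logits involve boundedly many more polynomials, of degree at most $D$. On the inputs of Appendix B.2, each of these is a sum of $n$ functions that each omit one coordinate of $x$.

Thus the condition $y(x)=0$ is expressed by one of finitely many formulas in such functions. One of these formulas must serve for arbitrarily large $M$, and so represents every finite table. Place all the tables on disjoint sets of real arguments and combine the corresponding functions. The resulting relation omits no finite table, a contradiction. ∎
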